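\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Sharp Minimal Signal Condition for Second Order Correct Oracle Inference in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Das, Gregory and Lahiri [arXiv:1703.03165] studied second order correctness of a perturbation bootstrap for the Adaptive Lasso, assuming that the nonzero coefficients are at least of order $n^{-b}$ with $b<1/4$. We determine how far any method can weaken this assumption in fixed dimension. The design is bounded and asymptotically nonsingular, and the covariate of interest is asymptotically correlated with the others. Every other coefficient is either zero or at least $t_n$ standard errors from zero. We show that inference can be both asymptotically equivalent to that of the oracle and uniformly second order correct if and only if $t_n-(2/\pi)\sqrt{\log n}\to\infty$. Necessity holds for every bootstrap, even with Normal errors of known variance. Sufficiency holds for unknown error distributions with a bounded standardized sixth moment, using one auxiliary Normal variable. Near the threshold, every consistent selection rule errs with worst-case probability at least $n^{-0.21}$, and our pivot cancels the effect of these errors. For Normal errors of known variance and $t_n=c\sqrt{\log n}$, the optimal exponent in the error rate is $\pi^2c^2/8$, whereas the Gaussian tail suggests $c^2/2$.
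\end{abstract}

\section{Introduction}

Let the responses $y_1,\dots,y_n$ satisfy
\begin{equation}\label{model}
y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with non-random $x_i\in\R^p$ and iid errors of mean zero and variance $\sigma^2$. The Adaptive Lasso (Alasso) of Zou (2006) minimizes
\begin{equation}\label{alasso}
\sum_{i=1}^n(y_i-x_i'\beta)^2+\lambda_n\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|\beta_j|,
\end{equation}
where $\tilde\beta$ is a preliminary estimator. When suitably tuned, it is asymptotically equivalent to the least squares estimator of an oracle who knows which coefficients vanish.

Das, Gregory and Lahiri (2017), cited below as DGL, constructed a perturbation bootstrap for studentized Alasso pivots. Their theorems give the error rate $o_p(n^{-1/2})$, known as second order correctness, and the rate $O_p(n^{-1})$ after a bias correction. They assume that the nonzero coefficients are at least of order $n^{-b}$ with $b<1/4$. They also comment that $b<1/2$ can be accommodated by restricting the penalty further, and that bias correction does not relax the condition. We ask for the weakest minimal signal condition under which oracle efficiency and second order correctness can be had together, when both the pivot and its calibration may be chosen freely.

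There is a natural guess. Suppose that each nuisance coefficient is zero or at least $t_n$ standard errors away from zero. A consistent selection rule misses a coefficient of size $t_n$ with probability at least $\Phi(-t_n)\approx e^{-t_n^2/2}$, and a miss biases the estimator of the coefficient of interest. The guess is therefore $t_n\approx\sqrt{\log n}$. Proposition~\ref{prop} confirms that the bias corrected Alasso needs this much, already with two covariates of which only the nuisance one is penalized.

For general procedures the guess is wrong. Let $p$ be fixed, let the design be bounded and asymptotically nonsingular, and let the covariate of interest be asymptotically correlated with the others. We prove that the necessary and sufficient condition is
\begin{equation}\label{threshold}
t_n-\frac{2}{\pi}\sqrt{\log n}\ \longrightarrow\ \infty .
\end{equation}
If (\ref{threshold}) fails, then no method estimates the distribution of an oracle-equivalent pivot uniformly with error $O_p(n^{-1/2})$, and no oracle-equivalent confidence interval has uniform coverage error $O(n^{-1/2})$. This is so even for standard Normal errors (Theorem~\ref{thm:lower}). If (\ref{threshold}) holds, we construct an oracle-equivalent pivot whose distribution is standard Normal up to $o(n^{-1/2})$, for unknown error distributions with six moments (Theorem~\ref{thm:general}). This pivot uses one auxiliary Normal variable, whose effect vanishes asymptotically. For Normal errors of known variance we treat every polynomial rate: the threshold for error $n^{-\rho}$ is $(2/\pi)\sqrt{2\rho\log n}$ (Theorems~\ref{thm:lower} and~\ref{thm:normal}).

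We now place these results in the literature. Second order results for bootstrapped penalized estimators were obtained by Chatterjee and Lahiri (2013), DGL, and Das, Chatterjee and Lahiri (2019). Their arguments work on the event that the right model is selected. Without a gap around zero, oracle inference fails even at first order; see Leeb and P\"otscher (2005, 2008) and P\"otscher (2009). P\"otscher and Schneider (2009) prove this for the Alasso, and note that a large enough gap restores first order uniformity. These papers are the closest predecessors of our lower bound, and the step from two nearby parameters to non-estimability is in their spirit. Nickl and van de Geer (2013) and Cai and Guo (2017) study the limits of adaptation in terms of the size of confidence sets. We know of no earlier work that determines the best coverage accuracy as a function of the gap.

Several of our tools are borrowed. Kabaila and Giri (2009) let the endpoints of an interval vary continuously with a pretest statistic. The constant $2/\pi$ comes from an outer function, in other words from the gain--phase relation of Bode (1945). Placing the zeros of an entire function according to a prescribed density is a device from the multiplier theory of Beurling and Malliavin (1962); see Koosis (1992), and Glass (2010) for its use in control theory. The Gaussian exponent is also known not to be the sharp one in boundary control of the heat equation [cf.\ Lissy (2015), Dard\'e and Ervedoza (2019)]. Skewness corrections are classical [cf.\ Hall (1992)], as is smoothing by auxiliary noise [cf.\ Lahiri (1993)].

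Section~\ref{sec:pivots} defines oracle pivots and Section~\ref{sec:assum} lists the assumptions. The negative results are in Section~\ref{sec:imposs}, and the construction and positive results are in Section~\ref{sec:main}. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:concl} concludes.

\section{Oracle pivots}\label{sec:pivots}

The parameter of interest is $\beta_1$. Let $X_1,\dots,X_p$ be the columns of the design matrix $X$, let $\cN=\{2,\dots,p\}$, and let $X_\cN$ consist of the columns indexed by $\cN$. For $J\subset\cN$, let $u_J$ be the residual of $X_1$ after projection on $\{X_k:k\in\cN\setminus J\}$, scaled to unit length. Put $d_{1,J}=1/(u_J'X_1)$. The least squares estimator of $\beta_1$ that omits the covariates in $J$ is $d_{1,J}u_J'y$, and its $z$-statistic for the value $\theta$ is
\[
T_J(\theta)=u_J'(y-\theta X_1)/\sigma .
\]
The oracle uses $J(\beta)=\{j\in\cN:\beta_j=0\}$.

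For $j\in\cN$, let $e_j$ be the corresponding coordinate vector and define
\[
d_j^2=e_j'(X_\cN'X_\cN)^{-1}e_j,\qquad v_j=X_\cN(X_\cN'X_\cN)^{-1}e_j/d_j,\qquad \nu_j=\beta_j/(\sigma d_j).
\]
Thus $\sigma d_j$ is the standard error of the least squares estimator of $\beta_j$ when $\beta_1$ is known. For a given sequence $t_n>0$, the parameter space is
\[
\cB_n=\{\beta\in\R^p:\ \text{for each } j\in\cN,\ \nu_j=0\ \text{or}\ |\nu_j|\ge t_n\}.
\]

\begin{definition}
An oracle pivot is a sequence of continuous, strictly decreasing functions $\theta\mapsto R_n(\theta)$, computed from the data and possibly from independent randomization, such that for every $u\in\R$,
\[
R_n(\beta_1+u\sigma/\sqrt n)-T_{J(\beta)}(\beta_1+u\sigma/\sqrt n)\to0
\]
in probability, uniformly over $\beta\in\cB_n$.
\end{definition}

Under assumption (A.1) below, the confidence limits obtained by inverting an oracle pivot are within $o_p(n^{-1/2})$ of those of the oracle.

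We shall work in the coordinates
\[
V(\theta)=T_\emptyset(\theta),\qquad Z_j(\theta)=v_j'(y-\theta X_1)/\sigma,\quad j\in\cN .
\]
The $v_j$ are unit vectors orthogonal to $u_\emptyset$. So for Normal errors, $V(\beta_1)\sim N(0,1)$ and $Z(\beta_1)\sim N(\nu,\Sigma_n)$ are independent, where $\Sigma_n=(v_j'v_k)$ has unit diagonal. Expanding $u_J$ in the basis $u_\emptyset,v_2,\dots,v_p$ gives
\begin{equation}\label{TJ}
T_J(\theta)=a_JV(\theta)+b_J'Z(\theta),\qquad a_J^2+b_J'\Sigma_nb_J=1 .
\end{equation}
Here $a_J=d_{1,J}/d_{1,\emptyset}\in(0,1]$, and $b_{J,j}=d_ju_J'X_j$ vanishes for $j\notin J$.

\section{Assumptions}\label{sec:assum}

\begin{enumerate}[label=(A.\arabic*),leftmargin=*]
\item The dimension $p\ge2$ is fixed, $\max_i\|x_i\|=O(1)$, and $n^{-1}X'X$ converges to a positive definite matrix $\mathbf C$.
\item $(\mathbf C^{-1})_{1j}\neq0$ for some $j\in\cN$.
\item The error distribution belongs to the class $\mathcal E_K$ of distributions with mean zero, variance $\sigma^2>0$ and $\E\epsilon_1^6\le K\sigma^6$.
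\end{enumerate}

Under (A.1), the quantities $a_J$, $b_J$, $\Sigma_n$, $\sqrt n\,d_j$ and $\sqrt n\,d_{1,J}$ converge. The limit of $\Sigma_n$ is positive definite, and those of $a_J$, $\sqrt n\,d_j$ and $\sqrt n\,d_{1,J}$ are positive. In our units, the condition of DGL asks that $t_n$ be at least of order $n^{1/2-b}$.

Assumption (A.2) is used only for the negative results. It says that the limiting partial correlation of covariates $1$ and $j$ given the others is nonzero, or equivalently that $\lim b_{\{j\},j}\ne0$. If it fails, then $X_1$ is asymptotically orthogonal to the other columns, and the oracle gains nothing over the full model. Assumption (A.3) is used only when the error distribution is unknown. We do not need Cram\'er's condition.

\section{Impossibility of second order correctness below the threshold}\label{sec:imposs}

In this section the errors are standard Normal. Fix $j$ as in (A.2), and let $\beta^0$ have $j$th coordinate $0$ and all other coordinates $1$. The lower bound needs agreement with the oracle only at this point.

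\begin{theo}\label{thm:lower}
Let (A.1) and (A.2) hold with standard Normal errors. Let $\rho>0$ and suppose that
\[
\liminf_{n\to\infty}\Big(t_n-\frac2\pi\sqrt{2\rho\log n}\Big)<\infty .
\]
Let $\mathcal I\ne\R$ be an interval with nonempty interior. Let $E_n$ be events, depending on the data and possibly on independent randomization, such that
\begin{equation}\label{agree}
\Pp_{\beta^0}\big(E_n\,\triangle\,\{T_{\{j\}}(1)\in\mathcal I\}\big)\to0 .
\end{equation}
Then along a subsequence there are $\beta^{(n)},\bar\beta^{(n)}\in\cB_n$, with first coordinate $1$ and converging to $\beta^0$, for which the following hold.
\begin{itemize}
\item[(a)] $D_n=|\Pp_{\beta^{(n)}}(E_n)-\Pp_{\bar\beta^{(n)}}(E_n)|$ satisfies $n^\rho D_n\to\infty$.
\item[(b)] For every estimator $\hat G_n$, randomized or not,
\[
\max_{\beta\in\{\beta^{(n)},\bar\beta^{(n)}\}}\Pp_\beta\big(|\hat G_n-\Pp_\beta(E_n)|\ge D_n/2\big)\ge\Phi(-1/2).
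\]
\end{itemize}
\end{theo}

\begin{remark}
Take $E_n=\{R_n(1)\le x\}$. Then (\ref{agree}) holds for every oracle pivot, and also for both pivots of DGL when the Alasso is tuned to have the oracle property. By (b) with $\rho=1/2$, no bootstrap is second order correct for such a pivot along all sequences in $\cB_n$ unless (\ref{threshold}) holds. The rate $O_p(n^{-1})$ requires $t_n-(2/\pi)\sqrt{2\log n}\to\infty$. One may instead let $E_n$ be the event that a one- or two-sided interval, with endpoints within $o_p(n^{-1/2})$ of the oracle's at $\beta^0$, contains $1$. Then (a) bounds its coverage error from below. The theorem also applies to any larger model, of any dimension, in which $\cB_n$ is embedded by setting the additional coefficients to zero.
\end{remark}

By the Karush--Kuhn--Tucker conditions, the bias corrected estimator of DGL is the least squares estimator in the selected model. Its pivot $\check R_n$ is the error of this estimator divided by a positive scale estimate. This pivot meets an obstacle before (\ref{threshold}) is reached.

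\begin{prop}\label{prop}
Let (A.1) and (A.2) hold with $p=2$ and standard Normal errors, and let $t_n\to\infty$. In (\ref{alasso}) take $\tilde\beta$ to be the least squares estimator and leave $\beta_1$ unpenalized. Choose any $\gamma,\lambda_n>0$ for which the second covariate is dropped with probability tending to one under $\beta^0$. Then for all large $n$ and every estimator $\hat G_n$,
\[
\sup_{\beta\in\cB_n}\Pp_\beta\big(|\hat G_n-\Pp_\beta(\check R_n\le0)|\ge\phi(t_n)\big)\ge\Phi(-1/2).
\]
In particular, uniform second order correctness for $\check R_n$ requires $t_n>\sqrt{\log n}$ for all large $n$.
\end{prop}

\section{A modified pivot and its higher order properties}\label{sec:main}

\subsection{Motivation and construction}\label{sec:constr}

Suppose first that the errors are Normal and $\sigma$ is known. Let $U\sim N(0,\Sigma_n)$. If $H(z,\cdot)$ is a continuous, strictly increasing distribution function for each $z$, we can define a pivot by
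\begin{equation}\label{pivot1}
H\big(Z(\theta),R(\theta)\big)=\Phi\big(V(\theta)\big).
\end{equation}
Since $\Phi(V(\beta_1))$ is uniform and independent of $Z(\beta_1)$,
\begin{equation}\label{law}
\Pp_\beta(R(\beta_1)\le x)=\E H(\nu+U,x).
\end{equation}
By (\ref{TJ}), the oracle corresponds to $H_J^o(z,x)=\Phi((x-b_J'z)/a_J)$. With one nuisance coefficient, $H-\Phi$ must therefore have a prescribed nonzero shape near $z=0$, while its Gaussian average must be very small for $|\nu|\ge t_n$. Simply cutting it off leaves a Gaussian tail. We shall add small oscillations that cancel most of this tail.

The construction has constants $M,\tau\ge1$ and a parameter $A=A_n\to\infty$. Let $w:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

\smallskip\noindent\emph{Step 1: truncating the oracles.} Let $c_M$ be smooth and nondecreasing, with $c_M(v)=v$ on $[-M,M]$, $|c_M|\le M+1$ and $c_M'$ compactly supported. Let $\chi_M:\R\to[0,1]$ be smooth, equal to $1$ on $[-M,M]$ and supported in some $[-L,L]$, with $|\chi_M'|\le1/(2M+2)$. Put
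\[
q_J(z,x)=x+\chi_M(x)\,c_M\Big(\frac{x-b_J'z}{a_J}-x\Big),\qquad \Gamma_J(x)=\E\,\Phi(q_J(U,x)).
\]
Since $\partial_xq_J\ge1/2$, the function $\Gamma_J$ is strictly increasing. Define
\[
H_J(z,x)=\Phi\big(q_J(z,\Gamma_J^{-1}(\Phi(x)))\big).
\]
It depends on $z$ only through $z_J$, and $\E H_J(U,x)=\Phi(x)$.

\smallskip\noindent\emph{Step 2: selecting smoothly.} Let $w_I(z)=\prod_{j\in I}w(z_j/\tau)$. The functions
\[
W_J^\tau(z)=\prod_{j\in J}w(z_j/\tau)\prod_{j\in\cN\setminus J}\big(1-w(z_j/\tau)\big)
\]
sum to one. With $Q_I=\sum_{J\subset I}(-1)^{|I\setminus J|}H_J$, expanding the products gives
\[
H^0:=\sum_JW_J^\tau H_J=\Phi(x)+\sum_{I\neq\emptyset}w_IQ_I .
\]

\smallskip\noindent\emph{Step 3: cancelling the tails.} Define $0<r_1<r_2<\cdots$ and an even entire function $F_A$ by
\begin{equation}\label{FA}
\omega(r)=\frac r{\pi^2}\log\Big|\frac{A+r}{A-r}\Big|,\qquad\int_0^{r_k}\omega(r)\,dr=k,\qquad F_A(\zeta)=\prod_{k\ge1}\Big(1-\frac{\zeta^2}{r_k^2}\Big).
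\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\cK_A$ be the operator that multiplies Fourier transforms on $\R^l$ by
\[
m_A(\xi)=F_A(\|\xi\|)\,e^{\|\xi\|^2/2}\,\chi\big(A(\|\xi\|-A)\big).
\]
On functions of $z_I$, we let $\cK_A$ act in the standardized variable $\Sigma_{n,I}^{-1/2}z_I$, where $\Sigma_{n,I}$ is the covariance matrix of $U_I$. Finally, set
\begin{equation}\label{H}
H=\Phi(x)+\sum_{I\ne\emptyset}\cK_A\big[w_I\,(Q_I-\mu_I(x))\big],\qquad \mu_I(x)=\frac{\E\,\cK_A[w_IQ_I](U_I,x)}{\E\,\cK_A[w_I](U_I)} .
\end{equation}

\smallskip\noindent\emph{Step 4: unknown errors.} Let $\hat\sigma^2$ be the mean square of the least squares residuals of the full model. Let $\hat\kappa$ be their mean cube divided by $\hat\sigma^3$, truncated to $[-\log n,\log n]$. If all residuals vanish, put $\hat\sigma=1$ and $\hat\kappa=0$. Write $\hat V,\hat Z$ for $V,Z$ with $\hat\sigma$ in place of $\sigma$. With an independent $U_0\sim N(0,1)$ and a constant $h\in(0,1]$, replace (\ref{pivot1}) by
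\begin{equation}\label{pivot2}
H\big(\hat Z(\theta),R(\theta)\big)+\frac{\hat\kappa}{\sqrt n}\sum_JW_J^{t_n/4}\big(\hat Z(\theta)\big)\,\alpha_J\big(R(\theta)\big)=\Phi\Big(\frac{\hat V(\theta)+hU_0}{\sqrt{1+h^2}}\Big).
\end{equation}
The skewness corrections $\alpha_J$ are given in (\ref{alpha}). They depend only on the design and the tuning constants.

\subsection{Higher order results}

In both theorems the pivot is the one just constructed, with tuning constants that change slowly with $n$.

\begin{theo}\label{thm:normal}
Let (A.1) hold and let the errors be Normal with known variance. If $\rho>0$ and $t_n-(2/\pi)\sqrt{2\rho\log n}\to\infty$, then there is a non-randomized oracle pivot with
\[
\sup_{\beta\in\cB_n}\ \sup_{x\in\R}\big|\Pp_\beta(R_n(\beta_1)\le x)-\Phi(x)\big|=o(n^{-\rho}).
\]
\end{theo}

For example, let $t_n=c\sqrt{\log n}$ and assume (A.2) as well. By Theorems~\ref{thm:lower} and~\ref{thm:normal}, an oracle pivot can have uniform error $O(n^{-\rho})$ in this model exactly when $\rho<\pi^2c^2/8$.

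\begin{theo}\label{thm:general}
Let (A.1) and (\ref{threshold}) hold. There is a sequence $R_n(\cdot)$, computed from $y$, the design, $(t_n)$ and one auxiliary standard Normal variable, with the following properties for every $K$. It is an oracle pivot uniformly over the error distributions in (A.3), and
\[
\sup_{\mathcal E_K}\ \sup_{\beta\in\cB_n}\ \sup_{x\in\R}\big|\Pp_\beta(R_n(\beta_1)\le x)-\Phi(x)\big|=o(n^{-1/2}).
\]
\end{theo}

Theorems~\ref{thm:lower} and~\ref{thm:general} show that, under (A.1) and (A.2), condition (\ref{threshold}) is necessary and sufficient over any class $\mathcal E_K$ that contains the Normal distributions, that is, for $K\ge15$.

\begin{remark}
Let $t_n=(2/\pi+o(1))\sqrt{\log n}$. Consider any selection rule that omits covariate $j$ with probability at least $1/2$ under $\beta^0$ and standard Normal errors. Apply the Neyman--Pearson lemma in the family (\ref{path}) below. It shows that at some point of $\cB_n$ the rule wrongly omits that covariate with probability at least $\Phi(-t_n)=n^{-2/\pi^2+o(1)}$, where $2/\pi^2<0.21$. So Theorem~\ref{thm:general} cannot be proved by discarding the event of incorrect selection.
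\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Notations}

We write $\hat f(\xi)=\int f(x)e^{-i\xi'x}dx$ for the Fourier transform and $\phi$ for the standard Normal density in any dimension. The letters $C,c$ denote positive constants that do not depend on $n$ or $A$, and $A$ is always large. On the line, the Cauchy--Schwarz inequality and Plancherel's identity give
\begin{equation}\label{L1}
\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2).
\end{equation}
We use two forms of the Paley--Wiener theorem [Rudin (1987), Theorem 19.2; H\"ormander (1983), Theorem 7.3.1].
\begin{itemize}[leftmargin=1.5cm]
\item[(PW1)] If $f$ is analytic in $\re s>0$ and $\sup_{y>0}\int|f(y+i\xi)|^2d\xi\le2\pi D^2$, then $f(s)=\int_0^\infty\mu(x)e^{-sx}dx$ for some $\mu$ with $\|\mu\|_2\le D$.
\item[(PW2)] If $f$ is entire on $\mathbb C^l$ and $|f(\zeta)|\le D(1+\|\zeta\|)^me^{r\|\im\zeta\|}$, then $f$ is the Fourier transform of a distribution supported in the closed ball of radius $r$ about the origin.
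\end{itemize}
For $\re s>0$, using principal logarithms, put
\[
\ell(s)=\frac{\log(s+iA)-\log(s-iA)}{2i},\qquad\Psi(s)=\frac{(s^2+A^2)\ell(s)+As}{\pi}-\frac{A^2}2 .
\]
Since $\ell'(s)=-A/(s^2+A^2)$, we have $\Psi'(s)=(2/\pi)s\ell(s)$. The function $\Psi$ extends continuously to $\re s\ge0$, is real on the positive axis, and has $\Psi(0)=0$.

\subsection{Preliminary Lemmas}

\begin{lem}\label{lem:Psi}
For real $\xi$ and $\re s>0$:
\begin{itemize}
\item[(a)] $\re\Psi(i\xi)=-\min(\xi^2,A^2)/2$.
\item[(b)] $-A^2/2\le\re\big(\Psi(s)-2As/\pi\big)\le0$.
\item[(c)] $|\Psi'(s)-s|\le C|s|^2/A$ if $|s|\le A/2$.
\item[(d)] $|\Psi'(s)|\le C|s|^{3/2}(\re s)^{-1/2}$. Hence $|\Psi(y+i\xi)-\Psi(i\xi)|\le C(1+|\xi|)^{3/2}y^{1/2}$ for $0\le y\le1$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:Psi}}. We have $0\le\re\ell\le\pi/2$, with boundary value $\pi/2$ for $|\xi|<A$ and $0$ for $|\xi|>A$. This gives (a). For fixed $A$, $\ell(s)=A/s+O(|s|^{-3})$ as $|s|\to\infty$, so $\Psi(s)-2As/\pi\to-A^2/2$. Now (b) follows from (a) and the maximum principle. Part (c) follows from $\ell(s)=\pi/2-\arctan(s/A)$ for $|s|<A$. Finally, $|s+iA|$ and $|s-iA|$ are both at least $\re s$ and differ by at most $2|s|$. Thus $|\im\ell(s)|\le\frac12\log(1+2|s|/\re s)$, which gives (d). \qed

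\medskip
The next lemma is the source of the lower bound. It recovers a local average of a bounded function from distant Gaussian averages.

\begin{lem}\label{lem:extrap}
Fix $B>0$ and a smooth $\psi$ with compact support in $(B,\infty)$. There are numbers $\eta_A\to0$ as $A\to\infty$ such that every measurable $f$ with $|f|\le1$ satisfies
\[
\Big|\int\psi f\Big|\le\eta_A\Big(1+e^{A^2/2}\sup_{2A/\pi+B\le\nu\le A^6}|\phi*f(\nu)|\Big).
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:extrap}}. Let $\tilde\psi(s)=\int\psi(x)e^{-sx}dx$. By Lemma~\ref{lem:Psi}(b), we may apply (PW1) to $e^{2As/\pi-\Psi(s)}e^{Bs}\tilde\psi(s)$. Hence $e^{-\Psi}\tilde\psi$ is the Laplace transform of a function $\mu_0$ supported in $[2A/\pi+B,\infty)$, with $\|\mu_0\|_2\le e^{A^2/2}\|\psi\|_2$. Put $\delta=A^{-3}$ and $\mu(x)=e^{-\delta x}\mu_0(x)$. Then
\begin{equation}\label{tail}
\int_{A^6}^\infty|\mu|\le\|\mu_0\|_2(2\delta)^{-1/2}e^{-A^3}\to0,
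\end{equation}
and $\hat\mu(\xi)=e^{-\Psi(\delta+i\xi)}\tilde\psi(\delta+i\xi)$.

Lemma~\ref{lem:Psi} yields
\[
|e^{-\Psi(\delta+i\xi)}|\le Ce^{\min(\xi^2,A^2)/2},\qquad|\Psi'(\delta+i\xi)|\le C(1+|\xi|)^3 .
\]
For the first bound use (a) and (d) when $|\xi|\le A$, and (b) otherwise. For the second use (c) when $|\delta+i\xi|\le A/2$, and (d) otherwise. Moreover, $\tilde\psi(\delta+i\xi)$ and its derivative decrease faster than any power of $|\xi|$, uniformly in $\delta\in[0,1]$. For fixed $\xi$, part (c) gives $\Psi(\delta+i\xi)\to-\xi^2/2$ and $\Psi'(\delta+i\xi)\to i\xi$.

By dominated convergence, both $e^{-A^2/2}\hat\mu$ and $e^{-\xi^2/2}\hat\mu-\hat\psi$ tend to zero in $L^2$, together with their derivatives. So (\ref{L1}) gives
\[
e^{-A^2/2}\|\mu\|_1\to0,\qquad\|\phi*\mu-\psi\|_1\to0 .
\]
The lemma follows from these two limits, (\ref{tail}), and the identity
\[
\int\psi f=\int(\psi-\phi*\mu)f+\int\mu\,(\phi*f).
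\]
\qed

\begin{lem}\label{lem:F}
The function $F_A$ in (\ref{FA}) has the following properties.
\begin{itemize}
\item[(a)] $F_A(\zeta)e^{\zeta^2/2}\to1$ as $A\to\infty$, locally uniformly on $\mathbb C$.
\item[(b)] $|F_A(\zeta)|\le C(1+|\zeta|)^8\exp\{\re\Psi(|y|+ix)\}$ for all $\zeta=x+iy$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:F}}. Since $\omega(r)\to2A/\pi^2$ as $r\to\infty$, the product converges. The function $\Psi'$ is bounded apart from logarithmic singularities at $\pm iA$, and $\re\Psi'(ir)=\pi\omega(|r|)$. Poisson's formula therefore gives $\Psi'(s)=\int_0^\infty2s(s^2+r^2)^{-1}\omega(r)\,dr$ for real $s>0$. Integrating from $0$ and continuing analytically, we obtain
\begin{equation}\label{potential}
\Psi(s)=\int_0^\infty\log(1+s^2/r^2)\,\omega(r)\,dr,\qquad\re s>0 .
\end{equation}
Letting $s\downarrow0$ in $\Psi'(s)/s$ also gives $\int_0^\infty r^{-2}\omega(r)\,dr=1/2$.

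(a) On $(0,A/2]$, $\omega(r)$ lies between two constant multiples of $r^2/A$. Thus $r_1$ is of exact order $A^{1/3}$. Comparing sums with integrals,
\[
\frac12-\frac{Cr_1}A\le\int_{r_1}^\infty\frac{\omega(r)}{r^2}\,dr\le\sum_kr_k^{-2}\le\frac12,\qquad\sum_kr_k^{-4}\le\frac1{2r_1^2}.
\]
Hence $\log F_A(\zeta)\to-\zeta^2/2$ locally uniformly.

(b) By continuity we may assume $y\ne0$. Define $r(u)$ by $\int_0^{r(u)}\omega=u$, and put $\lambda(u)=\log|1-\zeta^2/r(u)^2|$. By (\ref{potential}),
\[
\log|F_A(\zeta)|=\sum_{k\ge1}\lambda(k),\qquad\int_0^\infty\lambda(u)\,du=\re\Psi(|y|+ix).
\]
The function $v\mapsto|1-\zeta^2v|^2$ is a convex quadratic. So $\lambda$ is either decreasing, or decreasing up to some $u_0$ and increasing afterwards. In the first case the sum is at most the integral, and we are done.

In the second case let $m=\lfloor u_0\rfloor$. Bound $\lambda(k)$ by $\int_{k-1}^k\lambda$ for $k\le m$, and by $\int_k^{k+1}\lambda$ for $k>m$. This gives
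\[
\sum_{k\ge1}\lambda(k)\le\int_0^\infty\lambda-\int_m^{m+1}\lambda .
\]
Put $\varrho=|\zeta|$. We have $-\lambda\le\log(r/|r-\varrho|)$, and the ratio is at most $2$ for $r\ge2\varrho$. By the inequalities of Jensen and Cauchy--Schwarz,
\[
-\int_m^{m+1}\lambda\le4\log\bigg[2+\Big(\int_0^{2\varrho}\frac{r^{1/2}\,dr}{|r-\varrho|^{1/2}}\Big)^{1/2}\Big(\int_0^{2\varrho}\omega^2\Big)^{1/2}\bigg].
\]
The first integral is $C\varrho$. The second is at most $C\varrho^3$, because $\int_0^T\log^2|(1+v)/(1-v)|\,dv\le CT$ for all $T>0$. The right side is thus at most $4\log(2+C\varrho^2)$, which proves (b). \qed

\begin{lem}\label{lem:K}
Let $\mathcal G$ be a family of smooth functions on $\R^l$, supported in the ball $\|z\|\le r_0$, whose derivatives of each order are uniformly bounded. As $A\to\infty$, uniformly over $g\in\mathcal G$:
\begin{itemize}
\item[(a)] $\cK_Ag-g\to0$ in every Schwartz seminorm;
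\item[(b)] $\sup\{|\phi*\cK_Ag(\nu)|:\|\nu\|\ge r_0+2A/\pi\}=o(e^{-A^2/2})$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:K}}. Since $F_A$ is even, $F_A(\|\xi\|)$ extends to the entire function $F_A((\sum_k\zeta_k^2)^{1/2})$ on $\mathbb C^l$.

(a) By Lemma~\ref{lem:F}(a), $m_A\to1$ locally uniformly, together with all derivatives. Let $x$ be real with $|x|\le A+1/A$. By Lemma~\ref{lem:F}(b) and Lemma~\ref{lem:Psi}(a),(d),
\[
|F_A(\zeta)e^{\zeta^2/2}|\le C(1+|x|)^8\qquad\text{whenever }|\zeta-x|\le(1+|x|)^{-3}.
\]
Cauchy's estimates then bound each derivative of $F_A(x)e^{x^2/2}$ by a polynomial in $|x|$ that is free of $A$. The derivatives of the cutoff are bounded by powers of $A$ and vanish for $\|\xi\|<A$. So each derivative of $m_A$ is bounded by a polynomial in $\|\xi\|$ that is free of $A$. The set $\{\hat g:g\in\mathcal G\}$ is bounded in the Schwartz space. Hence $(m_A-1)\hat g\to0$ in that space, uniformly over $\mathcal G$.

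(b) The Fourier transform of $\phi*\cK_Ag$ is
\[
F_A(\|\xi\|)\hat g(\xi)-F_A(\|\xi\|)\big[1-\chi(A(\|\xi\|-A))\big]\hat g(\xi).
\]
If $\zeta_0^2=\sum_k\zeta_k^2$, then $2(\im\zeta_0)^2=|\zeta_0^2|-\re\zeta_0^2\le2\|\im\zeta\|^2$. By Lemma~\ref{lem:F}(b), Lemma~\ref{lem:Psi}(b) and (PW2), $F_A(\|\xi\|)$ is therefore the transform of a distribution supported in the ball of radius $2A/\pi$. So the inverse transform of the first term vanishes for $\|\nu\|\ge r_0+2A/\pi$. That of the second term is bounded by
\[
Ce^{-A^2/2}\int_{\|\xi\|\ge A}(1+\|\xi\|)^8|\hat g(\xi)|\,d\xi=o(e^{-A^2/2}).
\]
\qed

\begin{lem}\label{lem:pivot}
Let (A.1) hold, and let $A=A_n\to\infty$ with $t_n-2A/\pi\to\infty$. Given $\eta\in(0,1)$ and $K$, one can fix $M,\tau,h$ with the following property. Let the $\alpha_J$ be any functions that vanish outside a fixed interval and are bounded in $C^1$, uniformly in $n$. Then for all large $n$:
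\begin{itemize}
\item[(a)] each of (\ref{pivot1}) and (\ref{pivot2}) defines a continuous, strictly decreasing function $R(\cdot)$;
\item[(b)] for either function, $\Pp_\beta(|R(\theta)-T_{J(\beta)}(\theta)|>\eta)\le\eta$ whenever $\beta\in\cB_n$, $|\theta-\beta_1|\le\sigma/(\eta\sqrt n)$ and the error distribution is in $\mathcal E_K$.
\end{itemize}
Moreover,
\begin{equation}\label{calib}
\sup_{\beta\in\cB_n}\sup_x|\E H(\nu+U,x)-\Phi(x)|=o(e^{-A^2/2}).
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:pivot}}. We first record properties of $H_J$. They hold uniformly in $n$, since $a_J,b_J,\Sigma_n$ converge.

For $|x|\ge L$ we have $q_J=x$, so $\Gamma_J(x)=H_J(z,x)=\Phi(x)$. On $[-L,L]$, $\Gamma_J'$ is bounded away from zero. Thus, for fixed $M$, the derivatives of $H_J$ are bounded, and $\partial_xH_J$ is bounded away from zero for $|x|\le L$. By (\ref{TJ}), $\E H_J^o(U,x)=\Phi(x)$. So as $M\to\infty$ we have $\Gamma_J\to\Phi$, and
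\begin{equation}\label{approx}
H_J-H_J^o\to0\quad\text{uniformly on bounded sets of }(z_J,x).
\end{equation}

Next define
\[
H^1=\Phi(x)+\sum_{I\ne\emptyset}w_I\,(Q_I-\mu_I^0(x)),\qquad\mu_I^0(x)=\frac{\E[w_I(U)Q_I(U,x)]}{\E w_I(U)} .
\]
For fixed $M$ and $\tau$, Lemma~\ref{lem:K}(a) shows that
\begin{equation}\label{conv}
\text{the $I$th terms of $H-H^1$ and of $\partial_x(H-H^1)$ tend to zero}
\end{equation}
in every Schwartz seminorm in $z_I$, uniformly in $x$. Since $\E Q_I(U,x)=0$, both $\mu_I^0$ and its derivative are bounded by $C_M\Pp(\|U\|_\infty>\tau)$. Consequently
\begin{equation}\label{C1}
\|H^1-H^0\|_{C^1}\le C_M/\tau,\qquad\|H-H^0\|_{C^1}\le C_M/\tau+o(1).
\end{equation}
All of $H^0,H^1,H$ equal $\Phi(x)$ for $|x|\ge L$. So for large $\tau$ and $n$, each of them is a distribution function in $x$ with positive derivative.

\emph{Proof of (\ref{calib}).} If $\nu_I=0$, the $I$th term of (\ref{H}) has mean exactly zero at $\nu+U$, by the choice of $\mu_I$. Otherwise $|\nu_j|\ge t_n$ for some $j\in I$. As $\Sigma_n$ has unit diagonal, $\|\Sigma_{n,I}^{-1/2}\nu_I\|\ge t_n$. For fixed $M,\tau$, the functions $w_I(Q_I-\mu_I(x))$ form, in standardized variables, a family as in Lemma~\ref{lem:K}. Eventually $t_n\ge r_0+2A/\pi$, and Lemma~\ref{lem:K}(b) applies.

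\emph{Proof of (a).} Let a dot denote differentiation with respect to $\theta/(\sigma d_{1,\emptyset})$. Then $\dot V=-1$, $\dot T_J=-1/a_J$ and $\dot Z=O(1)$. By (\ref{TJ}), $b_J'\dot Z=a_J-1/a_J\le0$, and so $\dot Z'\nabla_zH_J\ge0$. Since $\nabla W_J^\tau=O(1/\tau)$, (\ref{C1}) gives $\dot Z'\nabla_zH\ge-C_M/\tau-o(1)$. Differentiating (\ref{pivot1}),
\[
\partial_xH\cdot\dot R=-\phi(V)-\dot Z'\nabla_zH .
\]
If $|R|\ge L$, the last term vanishes. If $|R|<L$, then $|V|<L$, and the right side is negative once $C_M/\tau<\phi(L)/2$ and $n$ is large.

In (\ref{pivot2}), the added term is $O(n^{-1/2}\log n)$ in $C^1$ and vanishes outside a fixed interval of $x$. The same argument therefore applies for large $n$, with $\hat\sigma$ in place of $\sigma$ and with $(\hat V+hU_0)/\sqrt{1+h^2}$, whose derivative is at most $-1/\sqrt2$, in place of $V$.

\emph{Proof of (b).} Let $J=J(\beta)$. In the stated range, $V(\theta)$, $Z(\theta)-\nu$ and $U_0$ have second moments bounded in terms of $\eta$ and the design. So with probability at least $1-\eta/2$ they are all bounded by some $D=D(\eta)$. Also $\hat\sigma/\sigma\to1$ in probability, uniformly over $\mathcal E_K$.

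Take $\tau\ge2D$. On the event just described, apart from a set of probability $o(1)$, we have $W_J^\tau(Z)=W_J^\tau(\hat Z)=1$, because $t_n\to\infty$. There $H^0=H_J$. At the bounded points $x_\pm=T_J(\theta)\pm\eta$,
\[
H_J^o(Z(\theta),x_\pm)=\Phi(V(\theta)\pm\eta/a_J).
\]
These values lie on opposite sides of $\Phi(V(\theta))$, at distance at least some $c(\eta)>0$. Choose $M$ by (\ref{approx}), then $\tau$ by (\ref{C1}) and large enough for (a), and then $h$, so that each of the three changes the relevant side of (\ref{pivot1}) or (\ref{pivot2}) by less than $c(\eta)/4$. The remaining changes are $o_p(1)$. Hence $x_-<R(\theta)<x_+$ with probability at least $1-\eta$ for large $n$. \qed

\subsection{Proof of Results}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}. Put $A=\sqrt{2\rho\log n}$, so that $e^{A^2/2}=n^\rho$. For real $\nu$, define $\beta(\nu)$ by
\begin{equation}\label{path}
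\beta_1(\nu)=1,\qquad\beta_\cN(\nu)=\beta^0_\cN+\nu\,(X_\cN'X_\cN)^{-1}e_j/d_j .
\end{equation}
Then $X\beta(\nu)=X\beta^0+\nu v_j$, $\beta_j(\nu)=\nu d_j$ and $\|\beta(\nu)-\beta^0\|=O(|\nu|/\sqrt n)$. In this family $Z=Z_j(1)\sim N(\nu,1)$ is sufficient. So $g_n(z)=\Pp(E_n\mid Z=z)$ does not depend on $\nu$, and
\[
\Pp_{\beta(\nu)}(E_n)=\phi*g_n(\nu).
\]

By (\ref{TJ}), $T_{\{j\}}(1)=a_nV+b_nZ$, where $V\sim N(0,1)$ is independent of $Z$, $a_n\to a>0$ and $b_n\to b\ne0$. The integral $\int|g_n(z)-\Pp(a_nV+b_nz\in\mathcal I)|\phi(z)\,dz$ is at most the probability in (\ref{agree}). Hence $g_n\to g$ in $L^1$ on bounded intervals, where $g(z)=\Pp(aV+bz\in\mathcal I)$.

Choose $B>0$ so large that $g$ is strictly monotone on $[B,\infty)$ and $t_n\le2A/\pi+B$ along a subsequence. We work along this subsequence. For large $n$, $\beta(\nu)\in\cB_n$ for all $\nu\in[2A/\pi+B,A^6+1]$.

Let $f_n(z)=g_n(z+1)-g_n(z)$, so that $|f_n|\le1$. Take $\psi\ge0$ as in Lemma~\ref{lem:extrap}, not identically zero. Then
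\[
\int\psi f_n\to\int\psi(z)\,[g(z+1)-g(z)]\,dz\neq0 .
\]
By Lemma~\ref{lem:extrap}, there are $\nu_n\in[2A/\pi+B,A^6]$ with $n^\rho|\phi*f_n(\nu_n)|\to\infty$. This is (a), with $\beta^{(n)}=\beta(\nu_n)$ and $\bar\beta^{(n)}=\beta(\nu_n+1)$.

For (b), test between these two parameters by choosing the one whose value of $\Pp_\beta(E_n)$ is closer to $\hat G_n$. A wrong decision implies an estimation error of at least $D_n/2$. By sufficiency and the Neyman--Pearson lemma, the two error probabilities add up to at least $2\Phi(-1/2)$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop}}. Use the family (\ref{path}), which now lies in $\cB_n$ for all $\nu\ge t:=t_n$. Write $a,b$ for $a_n,b_n$, and assume $b>0$ by changing the sign of $X_2$ if necessary. The standardized least squares estimator of $\beta_2$ is, up to sign, $\tilde Z=aZ-bV\sim N(a\nu,1)$. Minimizing (\ref{alasso}) first over $\beta_1$ shows that the second covariate is dropped exactly when $|\tilde Z|\le\tau_n$, for some constants $\tau_n\to\infty$. In that case $\check R_n$ has the sign of $aV+bZ$, and otherwise it has the sign of $V$.

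Put $G(\nu)=\Pp_{\beta(\nu)}(\check R_n\le0)$, $\nu_0=\max(t,\tau_n/a-t)$ and $m=\lceil3t/a\rceil$. Since $a(\nu_0+m)\ge\tau_n+2t$,
\[
G(\nu_0+m)\ge1/2-\Phi(-2t).
\]
If $\nu_0>t$, then $G(\nu_0)\le\Phi(-bt)+2\Phi(-at)\to0$.

If $\nu_0=t$, let $g_n(z)=\Pp(\check R_n\le0\mid Z=z)$. When $Z>0$, the event $\check R_n\le0$ implies $V\le0$. So $g_n\le1/2$ on $(0,\infty)$. As in the preceding proof, $g_n(z)-\Phi(-bz/a)\to0$ in $L^1[1,2]$, and thus $\int_1^2(g_n-1/2)\le-c$. Hence
\[
G(t)\le1/2+\Phi(-t)-c\,\phi(t-1).
\]

In both cases $G(\nu_0+m)-G(\nu_0)\ge c\,\phi(t-1)/2$ for large $n$. Since $\phi(t-1)=e^{t-1/2}\phi(t)$ and $m=O(t)$, one of the $m$ unit increments of $G$ is at least $2\phi(t)$. The testing argument for Theorem~\ref{thm:lower}(b) completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:normal}}. Take $A=\sqrt{2\rho\log n}$. For each integer $m\ge2$, let $R^{(m)}$ be the pivot (\ref{pivot1}) given by Lemma~\ref{lem:pivot} with $\eta=1/m$ and $K=15$. By (\ref{law}) and (\ref{calib}), there is $n_m$ such that for $n\ge n_m$, parts (a) and (b) of that lemma hold and the distribution function of $R^{(m)}(\beta_1)$ is within $n^{-\rho}/m$ of $\Phi$, uniformly over $\cB_n$. Take $n_m$ strictly increasing, and use $R^{(m)}$ for $n_m\le n<n_{m+1}$. \qed

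\medskip
\noindent\textbf{Proof of Theorem \ref{thm:general}}. Take $A=\sqrt{\log n}$. Fix $\eta$ and $K$, and choose $M,\tau,h$ by Lemma~\ref{lem:pivot}. To ease notation put $\sigma=1$, and let $\kappa=\E\epsilon_1^3$ and $J=J(\beta)$. All statistics are evaluated at $\theta=\beta_1$. All remainders are uniform in $x$, in $\beta\in\cB_n$ and over $\mathcal E_K$.

Define
\[
S(v,z;u)=\Phi\Big(\frac{\sqrt{1+h^2}\,\Phi^{-1}(H(z,x)+u)-v}{h}\Big),\qquad S(v,z)=S(v,z;0).
\]
Integrating out $U_0$ in (\ref{pivot2}) gives
\begin{equation}\label{cover}
\Pp_\beta(R(\beta_1)\le x)=\E S(\hat V,\hat Z;\hat u),\qquad\hat u=\frac{\hat\kappa}{\sqrt n}\sum_IW_I^{t_n/4}(\hat Z)\,\alpha_I(x).
\end{equation}
Let $V^\circ\sim N(0,1)$ be independent of $U$. Then
\begin{equation}\label{gauss}
\E S(V^\circ,z;u)=H(z,x)+u .
\end{equation}

For $|x|\ge L$ we have $\Phi^{-1}(H)=x$, and otherwise $\Phi(-L)\le H\le\Phi(L)$. So the derivatives of $S$ in $(v,z)$ of each order are bounded. Let $\cD=v\partial_v+z'\nabla_z$. By (\ref{conv}), the $I$th term of $H$ is bounded in the Schwartz space of the variable $z_I$. Hence $\cD S$ and its derivatives are $O(1+|v|)$, and $\cD^2S=O(1+v^2)$, uniformly in $z$.

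\emph{Effect of studentization.} Let $P$ be the projection on the column space of $X$, and put
\[
\Delta_0=n^{-1}\sum_i(\epsilon_i^2-1),\qquad\Delta=\Delta_0-n^{-1}\|P\epsilon\|^2 .
\]
Then $\hat\sigma^2=1+\Delta$ unless all residuals vanish. By (A.3) and Rosenthal's inequality, $\E V^6+\E\|P\epsilon\|^6=O(1)$ and $\E|\Delta|^3=O(n^{-3/2})$. We have
\[
\big|S(\hat V,\hat Z)-S(V,Z)+\tfrac12\Delta\,\cD S(V,Z)\big|\le C(1+V^2)\Delta^2 .
\]
This is Taylor's formula when $|\Delta|\le1/2$, and follows from the bounds on $S$ and $\cD S$ otherwise. By H\"older's inequality,
\begin{equation}\label{stud}
\E S(\hat V,\hat Z)=\E S(V,Z)-\tfrac12\E[\Delta_0\,\cD S(V,Z)]+O(n^{-1}).
\end{equation}

\emph{Effect of skewness.} Write $(V,Z-\nu)=\sum_ik_i\epsilon_i$. By (A.1), $\max_i\|k_i\|=O(n^{-1/2})$. Replace the $\epsilon_i$ one at a time by standard Normal variables, as in Lindeberg's method. By Taylor's formula, the value of $\E S$ before the $i$th replacement exceeds the value after it by $(\kappa/6)\E(k_i'\nabla)^3S+O(n^{-2})$. Here the derivative is evaluated at the partly replaced sum without its $i$th term. A second application of the method replaces that argument by $(V^\circ,\nu+U)$, at a cost $O(\|k_i\|^3n^{-1/2})=O(n^{-2})$. Summing over $i$ and using (\ref{gauss}),
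\[
\E S(V,Z)=\E H(\nu+U,x)+\frac\kappa6\sum_i\E(k_i'\nabla)^3S(V^\circ,\nu+U)+O(n^{-1}).
\]
Similarly, expanding $\cD S$ to first order in $\epsilon_i$ and then replacing the other errors gives
\[
\E[(\epsilon_i^2-1)\,\cD S(V,Z)]=\kappa\,\E(k_i'\nabla)\cD S(V^\circ,\nu+U)+O(n^{-1}).
\]
Together with (\ref{stud}) and (\ref{calib}), these yield
\begin{equation}\label{expansion}
\E S(\hat V,\hat Z)=\Phi(x)+\frac\kappa{\sqrt n}\,\Lambda_n(H,\nu,x)+o(n^{-1/2}),
\end{equation}
where
\[
\Lambda_n(H,\nu,x)=\E\Big[\frac{\sqrt n}6\sum_i(k_i'\nabla)^3S-\frac1{2\sqrt n}\sum_i(k_i'\nabla)\cD S\Big](V^\circ,\nu+U).
\]

\emph{The coefficient depends on $\nu$ only through $J$, up to $o(1)$.} The quantity $\Lambda_n$ is a linear combination, with bounded coefficients, of expected derivatives of $S$ and $\cD S$. By (\ref{conv}), replacing $H$ by $H^1$ changes it by $o(1)$. With probability tending to one, $|\nu_j+U_j|>2\tau$ for all $j\in\cN\setminus J$. Near such points $H^1$ coincides with
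\[
H^{1,J}=\Phi(x)+\sum_{\emptyset\ne I\subset J}w_I\,(Q_I-\mu_I^0(x)),
\]
which depends on $z$ only through $z_J$. Since $\nu_J=0$,
\[
\Lambda_n(H,\nu,x)=\Lambda_{n,J}(x)+o(1),\qquad\Lambda_{n,J}(x):=\Lambda_n(H^{1,J},0,x).
\]
The function $\Lambda_{n,J}$ is known, and it is bounded in $C^1$ uniformly in $n$. For $|x|\ge L$ we have $S=\Phi((\sqrt{1+h^2}\,x-v)/h)$. So by dominated convergence, $\Lambda_{n,J}(x)\to0$ as $|x|\to\infty$, uniformly in $n$. We can therefore fix $L'$ such that the functions
\begin{equation}\label{alpha}
\alpha_J(x)=-\Lambda_{n,J}(x)\,w(x/L')
\end{equation}
satisfy $|\alpha_J+\Lambda_{n,J}|\le\eta/\sqrt K$ for all $J$. They meet the requirements of Lemma~\ref{lem:pivot}.

\emph{Effect of the correction.} For $|x|\ge2L'$ we have $\hat u=0$. For the other values of $x$, $H$ is bounded away from $0$ and $1$, and so
\[
S(\hat V,\hat Z;\hat u)=S(\hat V,\hat Z)+\hat u\,\partial_uS(\hat V,\hat Z;0)+O(n^{-1}\log^2n).
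\]
We evaluate the middle term using three facts.
\begin{itemize}
\item Since $\max_i|(P\epsilon)_i|\le Cn^{-1/2}\|P\epsilon\|$, Chebyshev's inequality gives $\Pp(|\hat\kappa-\kappa|>\delta)=O(n^{-1})$ for every $\delta>0$. As $|\hat\kappa|\le\log n$, it follows that $\E|\hat\kappa-\kappa|\to0$.
\item $W_J^{t_n/4}(\hat Z)=1$ with probability tending to one.
\item The function $\partial_uS(\cdot,\cdot\,;0)$ and its derivatives are bounded, and $\cD\partial_uS=O(1+|v|)$. So the arguments above and (\ref{gauss}) give $\E\,\partial_uS(\hat V,\hat Z;0)\to1$.
\end{itemize}
The middle term thus has mean $n^{-1/2}\kappa\,\alpha_J(x)+o(n^{-1/2})$.

Combining this with (\ref{cover}) and (\ref{expansion}), and using $|\kappa|\le\sqrt K$, we get
\[
|\Pp_\beta(R(\beta_1)\le x)-\Phi(x)|\le(\eta+o(1))\,n^{-1/2}.
\]
Finally, take $\eta=1/m$ and $K=m$, and let $m$ grow slowly with $n$ as in the proof of Theorem~\ref{thm:normal}. By Lemma~\ref{lem:pivot}, the resulting sequence is an oracle pivot uniformly over every $\mathcal E_K$, and it has the stated accuracy. \qed

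\section{Conclusion}\label{sec:concl}

Under (A.1) and (A.2), the minimal signal needed for second order correct oracle inference is $(2/\pi)\sqrt{\log n}$ standard errors plus an arbitrarily slowly diverging term. No choice of penalty, bias correction or resampling scheme goes below it, and it lies strictly below the level at which selection errors can be made negligible. The positive results are existence statements in fixed dimension. Their tuning constants come from a diagonal argument, and we make no claim about finite-sample performance. The lower bound persists in larger models, but we have not determined the sharp threshold when the dimension grows.

\end{document}
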